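\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\tl}{\widetilde{\lambda}}
\begin{document}
\title{Pairing of surplus hidden units in wide soft-committee machines with weak weight decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gibbs ensemble of a soft-committee machine with weight decay $\tl$, error function units, Gaussian inputs and an orthonormal teacher. The results are rigorous and assume neither replica symmetry nor site symmetry. They hold at all temperatures bounded away from zero, when the width diverges more slowly than the input dimension. If the rescaled number of examples $\alpha$ grows like a power of $1/\tl$, we obtain the free energy to leading logarithmic order. When a positive fraction of the student's units is surplus, almost all of these units first bind into antiparallel pairs of very long vectors. They shrink to zero only in a first order transition at $\alpha=\tl^{-9/2+o(1)}$. For student and teacher of equal width and $\tl\to0$, learning sets in at $\alpha$ of order $\ln(1/\tl)$. It needs more than 18 times as many examples as the site-symmetric high-temperature theory predicts.
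\end{abstract}

The statistical physics of learning describes a trained network by a Gibbs ensemble and explains sudden changes in its performance as phase transitions \cite{SST,Schwarze}. For committee machines, explicit phase diagrams usually rest on {\it site symmetry}: all hidden units have the same length, and any two have the same overlap. This letter shows that the assumption fails when the lengths are controlled only by a weak weight decay. For a student with surplus units it also identifies the state that forms instead.

Let the student have $K$ hidden units with weights $J_i=\sqrt N w_i\in\mathbb R^N$. The teacher has $M\le K$ units with weights $B_j=\sqrt N b_j$, where the $b_j$ are orthonormal. On a standard Gaussian input $\xi\in\mathbb R^N$ the two outputs differ by
\begin{equation}
D(\xi)=\frac1{\sqrt K}\Big[\sum_{i=1}^K g(w_i\cdot\xi)-\sum_{j=1}^M g(b_j\cdot\xi)\Big],
\qquad g(y)=\mathrm{erf}(y/\sqrt2).
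\end{equation}
The order parameters are the matrices $Q_{il}=w_i\cdot w_l$ and $R_{ij}=w_i\cdot b_j$. We write $u_i=w_i/|w_i|$ for the directions of the student vectors.

Students of fixed length have been treated at high temperature \cite{BSA,OSB} and with replicas \cite{ABU,AR}. The closest earlier work is that of Ahr, Biehl and Schl\"osser \cite{ABS}, who replaced the length constraint by a weight decay. For $M=K$ they found a first order transition between long and short student vectors. They used the high-temperature limit and site symmetry, and left finite temperatures open. Bayes-optimal learning, where the prior matches the teacher, has been analysed rigorously at fixed width \cite{Aubin} and heuristically at extensive width \cite{Barbier}. Weak weight decay is far from that setting. Surplus units are the subject of singular learning theory \cite{Watanabe,AN,Kurumadani}, which keeps network and prior fixed as the number of examples diverges; see also \cite{Kobialka} for ReLU posteriors. That two opposite sigmoidal units cancel is classical \cite{Sussmann}. Our question is when such pairs dominate the ensemble, in competition with every other way in which many units can cancel.

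Given $P$ independent inputs $\xi_\mu$, the training error is $\epsilon_t=\frac1{2P}\sum_\mu D(\xi_\mu)^2$ and the generalization error is $\epsilon_g=\frac12\Av D^2$. We also use the clipped error
\[
\eta=\Av\min(D^2,1)\le2\epsilon_g .
\]
As in \cite{ABS}, the energy is $P\epsilon_t+\lambda N\sum_iQ_{ii}$ and the inverse temperature is $\beta$. Put
\[
\alpha=\frac{\beta P}{NK},\qquad A=\ln\alpha,\qquad \tl=\beta\lambda,\qquad \ell=(2\tl)^{-1/2}.
\]
Weight decay alone makes the $w_i$ independent with law $\mathcal N(0,\ell^2I/N)$, so $\ell$ is the length of an untrained vector. Calling this prior $\nu_0$, we define
\begin{equation}
Z=\int e^{-\beta P\epsilon_t}\,d\nu_0,\qquad f=-\frac{\ln Z}{NK}.
\end{equation}
Throughout, limits are taken along an arbitrary sequence of parameters with
\begin{equation}\label{standing}
K\to\infty,\qquad K/N\to0,\qquad \ell\ge1,\qquad 0<\beta\le\beta_0,
\end{equation}
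where $\beta_0$ is any fixed number. This covers every fixed temperature as well as the high-temperature limit. A property holds {\it typically} if its Gibbs probability, averaged over the examples, tends to one.

\begin{theorem}\label{main}
Assume (\ref{standing}), $\alpha\to\infty$, $M/K\to\rho\in[0,1]$ and $\ln\ell/\ln\alpha\to s\in[0,\infty)$. Put $s_*=\min(s,1)$. Then, in probability,
\begin{equation}\label{Phi}
\frac f{\ln\alpha}\ \longrightarrow\ \Phi=\rho\Big(s+\frac12\Big)+(1-\rho)\min\Big\{s+\frac16,\ \frac{1+s_*}4\Big\}.
\end{equation}
For every $\gamma>0$ the following hold typically.
\begin{enumerate}
\item[(a)] All but at most $\gamma K$ of the $b_j$ have some $w_i$ within distance $\gamma$.
\item[(b)] If $s<1/9$, at least $(1-\rho-\gamma)K$ student vectors satisfy $|w_i|\le\alpha^{-1/6+\gamma}$.
\item[(c)] If $s>1/9$, there are at least $(1-\rho-\gamma)K/2$ disjoint pairs $\{i,l\}$ with
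\[
\ell\alpha^{-\gamma}\le|w_i|,|w_l|\le\ell\alpha^{\gamma},\qquad |u_i+u_l|\le\alpha^{-(1+s_*)/2+\gamma}.
\]
\end{enumerate}
\end{theorem}

The mechanism is entropic. A unit that is silenced by shrinking gives up nearly all its volume in weight space. In a pair, one vector stays free and only its partner is constrained. For $\rho<1$ the pairs survive up to $\alpha=\ell^{9+o(1)}=\tl^{-9/2+o(1)}$. The transition there is of first order: $\Phi$ has a kink, and the surplus lengths drop from about $\alpha^{1/9}$ to at most about $\alpha^{-1/6}$.

At fixed $P$ and $\ell$, the derivative $\partial f/\partial\ln\alpha$ is the Gibbs mean of $\alpha\epsilon_t$. So (\ref{Phi}) also gives the training error. Averaged over $\ln\alpha$ between two powers of $\ell$, the mean of $\alpha\epsilon_t$ tends to $\rho/2+(1-\rho)d$. Here $d=1/2$ below $\alpha=\ell$, $d=1/4$ between $\ell$ and $\ell^9$, and $d=1/6$ above $\ell^9$.

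Pairs also matter when there are no surplus units, because they allow the student to keep long vectors at little cost in error. Let $\epsilon_0=\frac16-\frac1{2\pi}\approx0.0075$, the error of the best linear approximation to a teacher with $M=K$.

\begin{theorem}\label{matched}
Assume (\ref{standing}), $M=K$ and $\ell\to\infty$.
\begin{enumerate}
\item[(a)] Let $0<\delta<1$ and $\alpha\le(1-\delta)\epsilon_0^{-1}\ln\ell$. Then typically at least $\delta K/3$ student vectors are longer than $\ell^{\delta/3}$, and $2\epsilon_g\ge\eta\ge c(\delta)>0$.
\item[(b)] There is a constant $C(\beta_0)$ such that, if $\alpha\ge C(\beta_0)\ln\ell$, then for every $\gamma>0$ typically $\eta\le\gamma$ and statement (a) of Theorem \ref{main} holds.
\end{enumerate}
\end{theorem}

We begin with trial states, which bound $f$ from above. We then show what a small error implies for the geometry of an arbitrary student, and deduce Theorem \ref{main}. The case $M=K$ and the comparison with site symmetry come last. The letters $c,C$ denote positive constants that depend only on the arguments shown.

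We use the standard Gaussian integral \cite{SS95}. If $\xi,\xi'$ are jointly Gaussian and each is standard, then
\begin{equation}\label{kernel}
\Av\,g(w\cdot\xi)g(w'\cdot\xi')=\frac2\pi\arcsin\frac{\Av(w\cdot\xi)(w'\cdot\xi')}{\sqrt{(1+|w|^2)(1+|w'|^2)}} .
\end{equation}
For any law $\nu$ of the weights, Jensen's inequality gives
\begin{equation}\label{trial}
f\le\frac{\mathrm{KL}(\nu|\nu_0)}{NK}+\alpha\int\epsilon_t\,d\nu .
\end{equation}
Let the vectors $\zeta$ below be independent with law $\mathcal N(0,I/N)$. For fixed $\xi$, the field $\zeta\cdot\xi$ has variance $\chi=|\xi|^2/N$, and each moment of $\chi$ is bounded. We use three building blocks.

{\it Specialized units} are $w_j=b_j+\alpha^{-1/2}\zeta_j$. Each has relative entropy at most $N(\ln\ell+A/2+1)$. The errors $g(w_j\cdot\xi)-g(b_j\cdot\xi)$ have mean square at most $1/\alpha$. They are uncorrelated, because at fixed $|\xi|$ the mean of the $j$th error over $\zeta_j$ is an odd function of $b_j\cdot\xi$.

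{\it Small units}, $n$ in number, are $w_i=r(\zeta_i-\bar\zeta)+r^3\bar\zeta$, where $r=\alpha^{-1/6}$ and $\bar\zeta$ is the average of the $\zeta_i$. Their relative entropy is at most $nN(\ln\ell+A/6)+NA/3$. The linear term $g'(0)\sum_iw_i\cdot\xi$ has mean square at most $n/\alpha$. The remainder $g(y)-g'(0)y$ is odd and $O(|y|^3)$. For fixed $\xi$ the fields have equal variances, at most $r^2\chi$, and negative correlations. By Mehler's formula the remainders then have nonpositive covariances. Hence $\sum_ig(w_i\cdot\xi)$ has mean square at most $Cn/\alpha$.

{\it A pair} is $w=\ell\zeta$, $w'=-\ell(\sqrt{1-\theta^2}\,\zeta+\theta\zeta')$. Its relative entropy is $N\ln(1/\theta)$. For fixed $\xi$ its output has mean zero. By (\ref{kernel}), with $y=\ell^2\chi/(1+\ell^2\chi)$, the variance is
\[
\frac4\pi\Big[\arcsin y-\arcsin\big(y\sqrt{1-\theta^2}\big)\Big]\le C\min\Big\{\theta,\ \theta^2\sqrt{1+\ell^2\chi}\Big\}.
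\]
For $\theta=\max\{\alpha^{-1},(\alpha\ell)^{-1/2}\}$ its average over $\xi$ is $O(1/\alpha)$.

Take $M$ specialized units and make the others either small or paired. A leftover unpaired unit is set to $\alpha^{-1/2}\zeta$. In both cases the last term of (\ref{trial}) has bounded expectation. Under the hypotheses of Theorem \ref{main} we obtain, with probability tending to one,
\begin{equation}\label{upper}
f\le(\Phi+o(1))A .
\end{equation}

To show that nothing does better, we represent all units by $K+M$ {\it points} in the unit ball,
\[
z_i=\frac{w_i}{\sqrt{1+|w_i|^2}}\quad(i\le K),\qquad z_{K+j}=-\frac{b_j}{\sqrt2}\quad(j\le M),\qquad T_k=\sum_iz_i^{\otimes k}.
\]
A subspace $E$ and the orthogonal projection onto it are denoted by the same letter. We put $E^\perp=I-E$ and $\Pi_k=I-E^{\otimes k}$; tensors carry the Euclidean norm. Let $\xi'$ be obtained from $\xi$ by keeping $E\xi$ and resampling $E^\perp\xi$, and let $\Delta=D(\xi)-D(\xi')$. Write $\frac2\pi\arcsin y=\sum_{k\ \mathrm{odd}}\kappa_ky^k$, where $\kappa_k\ge ck^{-3/2}$. Then (\ref{kernel}) gives
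\begin{equation}\label{V}
\V(E):=\frac K2\,\Av\Delta^2=\sum_{k\ \mathrm{odd}}\kappa_k\|\Pi_kT_k\|^2 .
\end{equation}
This quantity decreases when $E$ is enlarged.

At finite temperature we will control only the clipped error $\eta$, whereas $D$ can be of order $\sqrt K$. The first lemma removes the large values by conditioning on a few directions, in the spirit of the pinning method \cite{Montanari}. It uses the following Brascamp--Lieb inequality \cite[Theorem 1]{CDP}. If the $y_i$ are jointly Gaussian, centred, of unit variance, and have covariance matrix $\preceq\diag(p_i)$, then $\Av\prod_ih_i(y_i)\le\prod_i(\Av h_i(y_i)^{p_i})^{1/p_i}$ for all $h_i\ge0$.

\begin{lemma}\label{moments}
Let $q\ge2$ be an integer, $0<\delta<1$, and $F=n^{-1/2}\sum_{i=1}^ng(w_i\cdot\xi)$ with arbitrary $w_i$. Any subspace can be enlarged by at most $\delta n$ dimensions to a subspace $E$ with $\Av|F(\xi)-F(\xi')|^{2q}\le C(q,\delta)$.
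\end{lemma}

\begin{proof}
For the current subspace $E$ write $E^\perp u_i=r_iv_i$ with $r_i\ge0$ and $|v_i|=1$. Units with $w_i=0$ or $r_i=0$ do not contribute and are omitted. If a unit vector $e\perp E$ satisfies $\sum_ir_i^{1/q}(v_i\cdot e)^2>2q/\delta$, adjoin it to $E$. This multiplies $r_i^2$ by $1-(v_i\cdot e)^2$, and so lowers $\sum_ir_i^{1/q}$ by more than $1/\delta$. That sum is at most $n$, so the process stops within $\delta n$ steps. At the end $\sum_ip_i^{-1}v_iv_i^T\preceq I$ with $p_i=(2q/\delta)r_i^{-1/q}$. Equivalently, the fields $y_i=v_i\cdot\xi$ have covariance $\preceq\diag(p_i)$.

Condition on $E\xi$, and put $m_i=u_i\cdot E\xi$ and $a_i=\min(1,r_i/|m_i|)$. The function $g$ is odd, increasing, bounded by one and concave on $[0,\infty)$. Therefore $|g(y)-g(y')|\le2\min(1,|y-y'|/|y|)$, which gives
\[
|g(w_i\cdot\xi)-g(|w_i|m_i)|\le2a_i(1+|y_i|).
\]
After centring, the $i$th output thus has conditional moment generating function at most $e^{Ct^2a_i^2}$. By the Brascamp--Lieb inequality, that of the centred $F$ is at most $e^{Ct^2Y}$, where $Y=n^{-1}\sum_ip_ia_i^2$. Its conditional moment of order $2q$ is therefore at most $C(q)Y^q$. Finally $\Av a_i^2\le Cr_i$, because $m_i$ has a bounded density when $r_i\le1/2$. Hence $\Av Y^q\le n^{-1}\sum_ip_i^q\,\Av a_i^2\le C(2q/\delta)^q$.
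\end{proof}

Apply the lemma to the vectors $w_i$ and $-b_j$ together. Since $\Av\min(\Delta^2,1)\le4\eta$, H\"older's inequality on the event $|\Delta|>1$ shows that for all $q,\delta$ every student admits a subspace with
\begin{equation}\label{clip}
\dim E\le\delta K,\qquad \V(E)\le C(q,\delta)\,K\eta^{1-1/q}.
\end{equation}
A first consequence is that a small error forces specialization, whatever the lengths are.

\begin{lemma}\label{recovery}
For $0<\gamma<1/2$ there is $\eta_0(\gamma)>0$ such that $\eta\le\eta_0(\gamma)$ implies statement (a) of Theorem \ref{main}. The student vectors found for different $b_j$ are distinct.
\end{lemma}

\begin{proof}
Distinctness follows from $|b_j-b_{j'}|=\sqrt2$. Use (\ref{clip}) with $q=2$ and $\delta=\gamma/8$. Put $y_j=z_{K+j}$ and $e_j=E^\perp y_j$, so that $\sum_je_je_j^T\preceq I/2$. We have $\sum_j|Eb_j|^2\le\gamma K/8$ and $\sum_{j,l}(z_l\cdot e_j)^2\le K$. Hence all but $\gamma K/2$ indices $j$ satisfy
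\[
y_j\cdot e_j\ge\tfrac14,\qquad\sum_l(z_l\cdot e_j)^2\le4/\gamma .
\]
Let $\mathcal J$ consist of those among them for which no $w_i$ is within $\gamma$ of $b_j$. There is $\gamma'>0$, depending only on $\gamma$, such that $|z_l+y_j|\ge\gamma'$ for all $j\in\mathcal J$ and all $l$.

Fix $j\in\mathcal J$. At most $256/\gamma$ points satisfy $z_l\cdot e_j<-1/8$. For each of them the matrix $y_jy_j^T-z_lz_l^T$ has operator norm at least $|y_j-z_l||y_j+z_l|/2\ge\gamma'/6$. Choose a unit eigenvector $a_l$ attaining this norm, and define the odd polynomial
\[
\Psi_j(z)=(4z\cdot e_j)^m\prod_l\left(\frac{(z\cdot a_l)^2-(z_l\cdot a_l)^2}{(y_j\cdot a_l)^2-(z_l\cdot a_l)^2}\right)^2,\qquad m\ge3\text{ odd},
\]
with the product over these points. Then $\Psi_j(y_j)\ge1$. Negative values at the points $z_l$ occur only if $-1/8\le z_l\cdot e_j<0$, and their total size is at most $C(\gamma)2^{-m}$. So $\sum_l\Psi_j(z_l)\ge1/2$ for a suitable $m=m(\gamma)$.

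We can write $\Psi_j(z)=\sum_k\langle e_j\otimes Y_{jk},z^{\otimes k}\rangle$, with odd $k\le C(\gamma)$ and $\|Y_{jk}\|\le C(\gamma)$. The tensor $\sum_{j\in\mathcal J}e_j\otimes Y_{jk}$ lies in the range of $\Pi_k$ and has squared norm at most $C(\gamma)|\mathcal J|$. Summing over $j$ gives $|\mathcal J|\le C(\gamma)\sqrt{|\mathcal J|\,\V(E)}$. Thus $|\mathcal J|\le C(\gamma)K\eta^{1/2}\le\gamma K/2$ for small $\eta$.
\end{proof}

To bound the entropy we need eigenvalues of Gram matrices. The idea is Sylvester's rank inequality, familiar from tensor decomposition \cite{Kruskal}: if $\sum_{i=1}^n\psi_i\otimes\psi_i'=0$, the ranks of the two families add up to at most $n$. The next lemma makes this quantitative. We write $\Lambda_a(H)$ for the $a$th largest eigenvalue of $H$, and $H_S$ for the principal submatrix on a set $S$. Given $n$ points in the unit ball and a subspace $E$, let $G$ be the Gram matrix of the $E^\perp z_i$ and $H_m$ that of the $\Pi_mz_i^{\otimes m}$. Note that $H_1=G$ and
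\[
\tr(H_mH_{m'})=\Big\|(\Pi_m\otimes\Pi_{m'})\sum_iz_i^{\otimes(m+m')}\Big\|^2 .
\]

\begin{lemma}\label{spectral}
(i) If $H,H'\succeq0$ have size $n$ and $a+b>n$, then
\[
(a+b-n)\Lambda_a(H)\Lambda_b(H')\le\tr(HH').
\]
(ii) Let $b<a\le n$ and $\omega=\Lambda_a(G)(a-b)^2/(4n^2)$. There is a set $S$ of $b$ indices with $G_S\succeq\omega I$ and $(H_2)_S\succeq\omega\diag(|z_i|^2)\succeq\omega^2I$. If all $|z_i|^{2m}\ge1/2$, then $\Lambda_b(H_m)\ge\frac14\min(1,m\omega)$.
\end{lemma}

\begin{proof}
Part (i) follows from the classical inequality $\tr(HH')\ge\sum_j\Lambda_j(H)\Lambda_{n+1-j}(H')$ \cite{MOA}.

For (ii) we use restricted invertibility \cite{BT} in the form of \cite[Theorem 2]{SpS}: an orthogonal projection $L$ of rank $a$ in $\mathbb R^n$ has a principal submatrix $L_S\succeq n^{-1}(\sqrt a-\sqrt b)^2I$ of size $b$. Take for $L$ the projection onto the top $a$ eigenvectors of $G$. Since $G\succeq\Lambda_a(G)L$, we get $G_S\succeq\omega I$.

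Let $\Gamma$ be the Gram matrix of the $z_i$. Then $\Gamma_S-\omega I\succeq\Gamma_S-G_S\succeq0$. Entrywise powers preserve this order by Schur's product theorem, so
\[
(H_m)_S=\Gamma_S^{\circ m}-(\Gamma_S-G_S)^{\circ m}\succeq\Gamma_S^{\circ m}-(\Gamma_S-\omega I)^{\circ m}=\diag\big(|z_i|^{2m}-(|z_i|^2-\omega)^m\big).
\]
The remaining claims follow from $\omega\le|z_i|^2\le1$ on $S$ and from eigenvalue interlacing.
\end{proof}

We now reach the central estimate. Call a student {\it admissible} if $\eta\le A^2/\alpha$ and $\sum_i|w_i|^2\le K\ell^2A^2$. Its entropy loss is measured by
\[
\mathcal I=-\frac1{2KA}\ln\det\frac{Q-RR^T}{\ell^2}.
\]

\begin{lemma}\label{entropy}
Under the hypotheses of Theorem \ref{main}, every sequence of admissible students satisfies $\liminf\mathcal I\ge\Phi$. If $\mathcal I\to\Phi$, then for each $\gamma>0$ statements (b) and (c) of that theorem hold eventually.
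\end{lemma}

\begin{proof}
We may pass to subsequences freely.

{\it Preparation.} Define length exponents $t_i\ge0$ by $1-|z_i|^2=\alpha^{-2t_i}$. Teacher points have $t_i=O(1/A)$. For student points $\alpha^{2t_i}=1+|w_i|^2$, so admissibility and Jensen's inequality give $\sum_i(t_i-s)_+=o(K)$. We may thus assume that the empirical law of $t_1,\dots,t_K$ converges, together with its mean, to a law $\psi$ on $[0,s]$. Lemma \ref{recovery} gives $\psi\{0\}\ge\rho$. The determinant of $Q-RR^T$ is the Gram determinant of all $w_i$ and $b_j$. With $\Gamma$ the Gram matrix of all points, it follows that
\begin{equation}\label{I}
\mathcal I=s-\int t\,d\psi-\frac{\ln\det\Gamma}{2KA}+o(1).
\end{equation}

Let $q\to\infty$ and $\delta\to0$ slowly in (\ref{clip}). Adjoin to the resulting subspace the eigenvectors of $\sum_iz_iz_i^T$ with eigenvalue above $A$, of which there are at most $2K/A$. This gives a subspace $E_0$ of dimension $o(K)$ such that every $E\supset E_0$ satisfies
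\begin{equation}\label{E0}
\V(E)\le K\alpha^{-1+o(1)},\qquad\sum_{i,l}(E^\perp z_i\cdot E^\perp z_l)^2\le2KA .
\end{equation}

Consider a class $\Cl$ of $(p+o(1))K$ points, a subspace $E$, and the corresponding matrix $G$. By Helly's selection theorem we may assume that $-A^{-1}\ln\Lambda_{\lceil yK\rceil}(G)$ converges to a nondecreasing {\it profile} $x(y)\in[0,\infty]$ for $0<y<p$. We only evaluate profiles at continuity points. Since $\tr G\le2K$, Fatou's lemma gives
\[
\liminf\frac{-\ln\det G}{KA}\ge\int_0^px(y)\,dy .
\]
Adding $o(K)$ dimensions to $E$ changes $G$ by a matrix of rank $o(K)$ and leaves the profile unchanged.

{\it A class of long vectors.} Fix $0<\tau<1$ and $E\supset E_0$. Suppose that $t_i\ge\tau+A^{-1/2}$ on $\Cl$, and that every other point either lies in $E$ or has $t_i\le\tau-A^{-1/2}$. The coefficients $\kappa_k$ with $\alpha^{2\tau}\le k\le2\alpha^{2\tau}$ sum to at least $c\alpha^{-\tau}$. Hence some $k=2m+1$ in this range has $\|\Pi_kT_k\|^2\le K\alpha^{\tau-1+o(1)}$.

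Let $X$ be either of the projections $\Pi_m\otimes\Pi_{m+1}$ and $E^\perp\otimes E^\perp\otimes I^{\otimes(k-2)}$. Both satisfy $X\preceq\Pi_k$, and both annihilate $z^{\otimes k}$ for $z\in E$. Moreover
\[
|\langle Xz_i^{\otimes k},Xz_l^{\otimes k}\rangle|\le k^2(E^\perp z_i\cdot E^\perp z_l)^2(|z_i||z_l|)^{k-2}.
\]
If $t_i,t_l\le\tau-A^{-1/2}$, the last factor is at most $\exp(-\frac12e^{2\sqrt A})$, which is smaller than any power of $\alpha$. By (\ref{E0}) these shorter points are negligible, and
\begin{equation}\label{band}
\Big\|X\sum_{i\in\Cl}z_i^{\otimes k}\Big\|^2\le K\alpha^{\tau-1+o(1)} .
\end{equation}
On $\Cl$ we have $|z_i|^{2k}\to1$ uniformly. For the first choice of $X$, the left side of (\ref{band}) is $\tr(H_mH_{m+1})$. The two parts of Lemma \ref{spectral} then yield
\[
(x(y)-2\tau)_++(x(y')-2\tau)_+\ge1-\tau\qquad\text{whenever }y+y'>p .
\]
Taking $y=y'$ shows that $x>2\tau$ on $(p/2,p)$. Therefore $x(y)+x(p-y)\ge1+\tau+\min(x(y),2\tau)$ for almost every $y<p/2$, and
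\begin{equation}\label{long}
\int_0^px\ \ge\ \frac p2(1+\tau)+\int_0^{p/2}\min(x,2\tau).
\end{equation}

{\it The class containing the teacher.} Suppose instead that $\Cl$ contains all teacher points, that $p\ge2\rho$, and that $E\supset E_0$ contains all points outside $\Cl$. Let $H\succeq H_2$ be the Gram matrix of the $z_i^{\otimes2}$, $i\in\Cl$. Then
\begin{equation}\label{cubic}
\tr(GH)=\|(E^\perp\otimes I\otimes I)T_3\|^2\le K\alpha^{-1+o(1)} .
\end{equation}
The teacher block of $H$ is $I/4$, so Lemma \ref{spectral}(i) gives $x\ge1$ on $(p-\rho,p)$. Using also part (ii), we get $x(y)+2x(p-y)\ge1$ almost everywhere. Integrating this over $(\rho,p-\rho)$ shows that
\begin{equation}\label{short}
\int_0^px\ \ge\ \rho+\frac{p-2\rho}3 .
\end{equation}
Equality forces $x=1/3$ on $(\rho,p-\rho)$.

{\it Adding the classes.} Choose $0<\tau_1<\dots<\tau_r<1$ that are not atoms of $\psi$, and put $\tau_{r+1}=\infty$. Only $o(K)$ exponents lie within $A^{-1/2}$ of some $\tau_j$. The other points fall into the classes $\Cl_0=\{t_i<\tau_1\}$ and $\Cl_j=\{\tau_j<t_i<\tau_{j+1}\}$. Orthogonalize the points, taking the exceptional ones first and then $\Cl_r,\dots,\Cl_0$. This factorizes $\det\Gamma$. The exceptional points contribute a factor of at most one. Each class contributes $\det G$, with $E$ the span of all earlier points. Adjoining $E_0$ does not change the profiles, so (\ref{long}) and (\ref{short}) apply:
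\[
\liminf\frac{-\ln\det\Gamma}{2KA}\ge\frac\rho2+\frac{\psi[0,\tau_1)-\rho}6+\sum_{j=1}^r\frac{1+\tau_j}4\,\psi(\tau_j,\tau_{j+1}).
\]
Refining the partition of $[0,1]$ and using (\ref{I}), we obtain
\begin{equation}\label{total}
\liminf\mathcal I\ge\rho\Big(s+\frac12\Big)+(\psi\{0\}-\rho)\Big(s+\frac16\Big)+\int_{(0,s]}\Big(s-t+\frac{1+\min(t,1)}4\Big)d\psi .
\end{equation}
The integrand is strictly decreasing in $t$ and equals $(1+s_*)/4$ at $t=s$. This proves $\liminf\mathcal I\ge\Phi$. From now on let $\mathcal I\to\Phi$. We may assume $\rho<1$, since otherwise (b) and (c) are empty.

{\it Equality for $s<1/9$.} Here (\ref{total}) forces $\psi\{0\}=1$. Take all points as one class, with $E=E_0$ and $p=1+\rho$. Equality must hold in (\ref{short}), so $x\le1/3$ on $(0,1)$. Let $\gamma<1/6$. Lemma \ref{spectral}(ii) provides a set $S$ of $\lceil(1-\gamma/2)K\rceil$ points with $\omega\ge\alpha^{-1/3-o(1)}$. If (b) fails, at least $(\rho+\gamma/2)K$ points of $S$ have $|z_i|^2\ge\frac12\alpha^{-1/3+2\gamma}$. Then $H$ has that many eigenvalues of size at least $\alpha^{-2/3+2\gamma-o(1)}$. By (\ref{cubic}) and Lemma \ref{spectral}(i), $x(y)\ge1/3+2\gamma$ for $y>1-\gamma/2$. This is a contradiction.

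{\it Equality for $s>1/9$.} Now (\ref{total}) forces $\psi\{0\}=\rho$ and $\psi\{s\}=1-\rho$. All but $o(K)$ exponents are thus within $o(1)$ of $0$ or $s$. Let $E$ be spanned by $E_0$ and the exceptional points. Let $\Cl$ be the class with exponents near $s$, so that $p=1-\rho$ and $|w_i|=\ell\alpha^{o(1)}$ on $\Cl$. By (\ref{I}), and by (\ref{short}) for the remaining class, the profile of $\Cl$ satisfies $\int_0^px\le p(1+s_*)/2$. But (\ref{long}) holds for every $\tau<s_*$, so $x=0$ on $(0,p/2)$. Lemma \ref{spectral}(ii) therefore gives $S\subset\Cl$ with
\[
|S|=(p/2-o(1))K,\qquad G_S\succeq\omega I,\qquad\omega=\alpha^{-o(1)} .
\]

Fix $0<\tau<s_*$ and take $k$ as in (\ref{band}), now with the second choice of $X$. The tensors $\Xi_i=Xz_i^{\otimes k}$ satisfy $\langle\Xi_i,\Xi_l\rangle=G_{il}^2(z_i\cdot z_l)^{k-2}$. Call $l\in\Cl$ a {\it partner} of $i$ if $u_i\cdot u_l\le-1+A^2/k$. For all other $l\in\Cl$ we have $\langle\Xi_i,\Xi_l\rangle\ge-G_{il}^2e^{-A^2/2}$. If $S'\subset S$ is the set of points without a partner, then (\ref{E0}) and (\ref{band}) give
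\[
\frac{\omega^2}2|S'|-2KAe^{-A^2/2}\le\Big\langle\sum_{i\in S'}\Xi_i,\sum_{l\in\Cl}\Xi_l\Big\rangle\le K\alpha^{(\tau-1)/2+o(1)} .
\]
Hence $|S'|=o(K)$. Choose one partner for each point of $S\setminus S'$. Distinct $i,i'\in S$ satisfy $|u_i\pm u_{i'}|^2\ge2\omega\gg A^2/k$. So the pairs are disjoint, and directions from different pairs satisfy $|u\cdot u'|\le1-\omega/2$.

It remains to sharpen the angle. Remove the $o(K)$ unpaired points from $\Cl$ and adjoin them to $E$; the bound (\ref{band}) persists. The matrix $G_S$ changes by rank $o(K)$, so each subset $S''\subset S$ still has $\tr G_{S''}\ge\omega(|S''|-o(K))$. Thus $G_{ii}\ge\omega/2$ for all but $o(K)$ points of $S$. In (\ref{band}), the terms coupling different pairs total at most $2KAe^{-(k-2)\omega/2}$. Consequently
\[
\sum_{\rm pairs}\|\Xi_i+\Xi_l\|^2\le K\alpha^{\tau-1+o(1)} .
\]
The distance of $\Xi_i$ from the line through $\Xi_l$ gives, for $G_{ii}\ge\omega/2$,
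\[
\|\Xi_i+\Xi_l\|^2\ge\|\Xi_i\|^2\big(1-(u_i\cdot u_l)^{2(k-2)}\big)\ge c\,\omega^2\min(1,k|u_i+u_l|^2).
\]
So all but $o(K)$ pairs have $|u_i+u_l|^2\le\alpha^{-1-\tau+o(1)}$. Taking $\tau$ close to $s_*$ proves (c).
\end{proof}

We pass from geometry to the Gibbs ensemble by the usual first moment argument. Suppose that $f\le f_1$ with probability tending to one, and that a set of students contributes at most $e^{-NKf_2}$ to $\Av Z$. If $NK(f_2-f_1)\to\infty$, Markov's inequality shows that this set is typically avoided. To bound such contributions, put $c_0=(1-e^{-\beta_0/2})/\beta_0$. Convexity gives $\Av e^{-\beta D^2/2}\le1-c_0\beta\eta$, so every student satisfies
\begin{equation}\label{annealed}
\Av e^{-\beta P\epsilon_t}\le e^{-c_0\alpha NK\eta}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{annealed}) and the Gaussian tail of $\sum_i|w_i|^2$, inadmissible students contribute at most $e^{-c(\beta_0)NKA^2}$ to $\Av Z$. In view of (\ref{upper}) they are typically avoided, and (a) follows from Lemma \ref{recovery}.

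Under $\nu_0$, the determinant of $(Q-RR^T)/\ell^2$ is a product of $K$ independent variables $\chi^2_d/N$, each with $d\ge N-2K$ degrees of freedom. Put $a=N/2-K-1$. Each factor satisfies $\Av(\chi_d^2/N)^{-a}\le(N/2)^a/a!\le e^{N/2}$, where $a!$ is defined by the gamma function. For fixed $y$, Markov's inequality yields
\[
\nu_0(\mathcal I\ge y)\le e^{NK/2-2aKAy}=e^{-NKA(y-o(1))}.
\]
By Lemma \ref{entropy}, all admissible students have $\mathcal I\ge\Phi-o(1)$. Hence $f\ge(\Phi-o(1))A$ with probability tending to one, which with (\ref{upper}) proves (\ref{Phi}). For given $\gamma$, the same lemma provides $\delta>0$ such that admissible students violating (b) or (c) eventually have $\mathcal I\ge\Phi+\delta$. They too are typically avoided.
\end{proof}

For the case $M=K$ we need one more estimate, in which the error is linear in the number of long vectors.

\begin{lemma}\label{linear}
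There are absolute constants $L_0,C_0$ such that, for $M=K$, the number $n$ of student vectors longer than $L_0$ satisfies $n\le C_0(1+K\eta)$.
\end{lemma}

\begin{proof}
We may assume that $n$ exceeds a large constant. The other $K-n$ student vectors are orthogonal to some $n$-dimensional subspace $U$ of the teacher span. Start from the span of $U^\perp$ and $\sum_jb_j$, and apply Lemma \ref{moments} to the $n$ long vectors with $q=2$ and $\delta=1/200$. We obtain $E$ with $E^\perp\subset U$ and $\dim E^\perp\ge0.99n$.

The short units drop out of $\Delta$. In the teacher's output, $g$ may be replaced by $\tilde g(y)=g(y)-y/\sqrt\pi$. The variables $\tilde g'(b_j\cdot\xi)$ are independent, centred and bounded, so
\[
\Av\Big|\sum_j\tilde g'(b_j\cdot\xi)E^\perp b_j\Big|^4\le C\Big(\sum_j|E^\perp b_j|^2\Big)^2\le Cn^2 .
\]
We apply the Gaussian Poincar\'e inequality $\Av|h(\xi)-h(\xi')|^4\le C\,\Av|E^\perp\nabla h|^4$ \cite{Pisier} to the teacher's output. Together with Lemma \ref{moments}, it shows that $\sqrt{K/n}\,\Delta$ has a bounded fourth moment. Its clipped second moment is at most $4K\eta/n$. As in (\ref{clip}) we get $\V(E)\le Cn(K\eta/n)^{1/2}$. It therefore suffices to prove $\V(E)\ge cn$.

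Suppose that $\V(E)/n$ is small, and view $(E^\perp\otimes I\otimes I)T_3$ as a matrix whose row index is the first tensor index. Its teacher part has at least $0.99n$ singular values equal to $8^{-1/2}$. So its student part has at least $0.98n$ singular values above $1/4$. The student part is the product of the matrix with columns $E^\perp z_i$ and the matrix with rows $z_i^{\otimes2}$. The latter has at most $n/100$ singular values above $10$. Hence the Gram matrix $G$ of the long points has at least $0.96n$ eigenvalues of size at least $1/1600$.

Lemma \ref{spectral} now gives $\tr(H_1H_{k-1})\ge c'n$ with an absolute constant $c'$, provided $|z_i|^{2k}\ge1/2$ for the long points. The teacher part of $(\Pi_1\otimes\Pi_{k-1})T_k$ has squared norm at most $2^{-k}n$. Fix an odd $k\ge3$ with $2^{-k}\le c'/4$, and then choose $L_0$ so that the proviso holds. This gives $\V(E)\ge\kappa_kc'n/4$.
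\end{proof}

\begin{proof}[Proof of Theorem \ref{matched}]
(a) As a trial state, pair all units with $\theta=1/\ln\ell$; if $K$ is odd, draw the last one from the prior. Then shift every vector by $\ell\sum_jb_j/(\sqrt2K)$. The relative entropy is $O(NK\ln\ln\ell)$. Put $Y=K^{-1/2}\sum_jb_j\cdot\xi$. For fixed $\xi$, the student's output has variance $O(\theta+1/K)$ and mean
\[
\sqrt K\,g\Big(\frac{\ell Y}{\sqrt{2K(1+\ell^2\chi)}}\Big)=\frac Y{\sqrt\pi}+o(1)\qquad\text{in }L^2 .
\]
Up to a term that vanishes in $L^2$, therefore, $D=-K^{-1/2}\sum_j\tilde g(b_j\cdot\xi)$. This sum has mean square $1/3-1/\pi=2\epsilon_0$ and a bounded fourth moment. By (\ref{trial}) and Chebyshev's inequality, with probability tending to one,
\[
f\le\alpha\epsilon_0+o(\ln\ell)\le(1-\delta+o(1))\ln\ell .
\]
On the other hand, $\nu_0(|w_i|\le r)\le(\sqrt e\,r/\ell)^N$. The students in which at least $(1-\delta/3)K$ vectors have length at most $\ell^{\delta/3}$ thus have prior mass at most $\exp(-NK[(1-\delta/3)^2-o(1)]\ln\ell)$. They are typically avoided, since $(1-\delta/3)^2>1-\delta$. Lemma \ref{recovery} then gives $\eta>\eta_0(\delta/4)$.

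(b) The specialized trial state gives $f\le\ln\ell+A$ with probability tending to one. Consider the students with $\eta>\gamma$ and exactly $n$ vectors longer than $L_0$. By (\ref{annealed}) and Lemma \ref{linear}, they contribute at most
\[
2^K\Big(\frac{\sqrt eL_0}\ell\Big)^{N(K-n)}\exp\Big[-\frac{c_0\alpha N}2\Big(\gamma K+\frac n{C_0}-1\Big)\Big]
\]
to $\Av Z$. For $\alpha\ge(2C_0/c_0)\ln\ell$, the sum over $n$ is at most $\exp(-NK[\ln\ell+c_0\gamma\alpha/2-o(\alpha)])$. So typically $\eta\le\gamma$ for every $\gamma>0$, and Lemma \ref{recovery} completes the proof.
\end{proof}

We can now compare with the site-symmetric theory of \cite{ABS}. In our normalization its free energy is
\[
\alpha\epsilon_g+\frac1{2K}\Big[\frac{\tr Q}{\ell^2}-\ln\det\frac{Q-RR^T}{\ell^2}-K\Big].
\]
The second term is nonnegative, and it is at least $\ln\ell-O(1)$ when the lengths are bounded. A specialized state achieves the total value $\ln\ell+O(\ln\alpha)$. Let $\varphi(y)=\arcsin y-y$. Dropping the nonnegative contribution of $T_1$ gives $\pi K\epsilon_g\ge\sum_{i,l}\varphi(z_i\cdot z_l)$. Under site symmetry, two student points have overlap at least $-1/(K-1)$. Also $\sum_j\varphi(z_i\cdot b_j/\sqrt2)\le\varphi(1/\sqrt2)$. Hence site-symmetric states with diverging lengths have $\epsilon_g\ge\epsilon_1-o(1)$, where
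\[
\epsilon_1=\frac{\varphi(1)-2\varphi(1/\sqrt2)+\varphi(1/2)}\pi\approx0.139 .
\]
It follows that the site-symmetric minimizer has bounded lengths and $\epsilon_g\to0$ as soon as $\alpha\ge(1+\delta)\epsilon_1^{-1}\ln\ell$, that is, above $3.6\ln(1/\tl)$. Theorem \ref{matched} includes the high-temperature limit, and shows that the true ensemble has not learned the rule at $\alpha=66\ln(1/\tl)$.

In summary, the change from long to short student vectors found in \cite{ABS} persists in wide networks at every fixed positive temperature, but site symmetry misplaces it. For equal widths it occurs at $\alpha$ of order $\ln(1/\tl)$, more than 18 times later than predicted. Surplus units remain long far beyond this scale. They form antiparallel pairs, and are pruned only at $\alpha=\tl^{-9/2+o(1)}$.

Several questions remain open. We expect that the constant $1/\epsilon_0$ in Theorem \ref{matched} is sharp and that the state below this threshold is itself paired, but we have proved neither. Widths proportional to $N$ and the limit of zero temperature are not covered. Nor does an equilibrium calculation tell how long a training algorithm needs to form the pairs or to dissolve them.

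\end{document}
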